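# The exact range of inertia in a self-adaptive method for split variational inclusion and split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine how much inertia is tolerated by the self-adaptive projection and contraction method of Ma and Jia for consistent split variational inclusions. For a relaxation factor $\kappa\in(0,2)$, let $\theta_*\in(0,1)$ solve $\kappa\theta(1+\theta)=(2-\kappa)(1-\theta)^2$. The method converges weakly for every inertial sequence in $[0,\theta_*]$, monotone or not. For every constant inertia in $(\theta_*,1)$ and every choice of the step size parameters, we construct a polyhedral split feasibility problem in $\mathbb R^6$ on which the iterates grow geometrically from a suitable start. The inner product in the step size rule is essential here: with a quotient of norms, $\kappa=1$ and a small step size factor, split feasibility problems allow inertia arbitrarily close to $1$. We also find the critical relaxation factor of each inertial sequence with summable products. Above it, the method diverges on an infinite-dimensional split minimization problem with suitably varying resolvent parameters.

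**Keywords** Split variational inclusion, Split feasibility problem, Inertial method, Self-adaptive step size, Counterexample

**Mathematics Subject Classification** 47H05 · 47J25 · 65K15 · 90C25

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be bounded and linear, and let $B_i:H_i\to2^{H_i}$ be maximal monotone, with resolvents $J_\beta^{B_i}=(I+\beta B_i)^{-1}$. The split variational inclusion problem ($SVIP$) [2,3] asks for a point of

$$\Gamma=\{x\in H_1:\ 0\in B_1(x),\ 0\in B_2(Ax)\}.$$

Normal cones give the split feasibility problem ($SFP$), and subdifferentials give the split minimization problem ($SMP$).

Majee and Nahak [4] solved the $SVIP$ by an inertial projection and contraction method whose step size depends on $\|A\|$. Ma and Jia [1] removed this dependence. Their step size allows summable increments, as does that of Liu and Yang [5], but has an inner product in the denominator where [5] has a norm. Write $\nu=(2-\kappa)/\kappa$, where $\kappa\in(0,2)$ is the relaxation factor. Theorem 3.1 of [1] gives weak convergence for non-decreasing inertial parameters $\theta_n\ge0$ with

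$$\sup_n\theta_n<\frac{\nu}{\nu+1+\max\{1,\nu\}}.\tag{1}$$

Theorems 5.1 and 5.2 of [1] use the same bound for the $SFP$ and the $SMP$. They are deduced from Theorem 3.1, although their statements omit the monotonicity of $\{\theta_n\}$.

Such bounds go back to the condition $\sup\theta_n<1/3$ of Alvarez and Attouch [6]. The closest general result we know is due to Attouch and Cabot [7]. With $t_n=1+\theta_n+\theta_n\theta_{n+1}+\cdots$, their main condition for the relaxed inertial proximal algorithm reads

$$(1-\varepsilon)\nu(1-\theta_{n-1})\ge\theta_nt_{n+1}\big(1+\theta_n+\nu[\theta_{n-1}-\theta_n]_+\big)\tag{2}$$

for some $\varepsilon>0$ and all large $n$. For constant inertia (see also [8]) this means $\theta<\theta_*$, where

$$\theta_*=\frac{\sqrt{1+8\nu}-1}{\sqrt{1+8\nu}+3},\qquad\text{so that}\qquad\theta_*(1+\theta_*)=\nu(1-\theta_*)^2.\tag{3}$$

Condition (2) already covers all sequences with $\sup\theta_n<\theta_*$ when, for instance, $\kappa\ge1$. It does not do so for small $\kappa$.

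A planar rotation shows that $\theta_*$ cannot be exceeded for general monotone operators, and we do not claim this as new. Rotations also underlie recent sharpness results for other splitting methods [9,10]. They say nothing about the $SFP$ or the $SMP$, whose operators are subdifferentials. There one expects much more room, since inertial proximal minimization with constant parameters converges for every $\theta<1$ [11].

We show that the method of [1] has no such room. Assume that $\Gamma\ne\emptyset$ and that the resolvent parameters $\beta_n$ are bounded away from zero.

- Every sequence in the closed interval $[0,\theta_*]$ gives weak convergence (Theorem 3.1).
- Every constant $\theta\in(\theta_*,1)$ fails on some $SFP$ in $\mathbb R^6$, whatever the step size parameters are (Theorem 5.1). With the norm quotient of [5], step size factor $\delta$ and $\kappa=1$, the $SFP$ instead allows $\sup\theta_n<1-11\delta$ (Theorem 5.2).
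- Each nonnegative sequence with all $t_n$ finite has a critical relaxation factor $\kappa_*$, given by an eigenvalue formula. The method converges for $\kappa<\kappa_*$. For $\kappa>\kappa_*$ it diverges on some infinite-dimensional $SMP$ with varying $\beta_n\ge1$ (Theorem 3.2). For constant relaxation, this replaces (2) by a criterion that is exact apart from the case $\kappa=\kappa_*$.

We take the weights $t_n$ from [7]. Interpolating a convex problem along roots of unity is an idea of Goujaud, Taylor and Dieuleveut [12], who used it for the heavy-ball method. Turning repeatedly into new orthogonal directions is familiar from Hundal's example [13].

Sect. 2 collects four lemmas. Sect. 3 proves the convergence theorem and the criterion, and Sect. 4 evaluates them. Sect. 5 treats the $SFP$ and the $SMP$.

## 2 Preliminaries

Let $H$ be a real Hilbert space. We write $P_C$ for the projection onto a closed convex set $C$, and $\operatorname{prox}_f=J_1^{\partial f}$.

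**Lemma 2.1** [14] *Let $B$ be maximal monotone and $\beta>0$. Then $J_\beta^B$ and $I-J_\beta^B$ are firmly nonexpansive, and the fixed points of $J_\beta^B$ are the zeros of $B$. If $b_n\in Bx_n$, $x_n\rightharpoonup x$ and $b_n\to0$, then $0\in Bx$.*

**Lemma 2.2** [15] *Let $\emptyset\ne\Gamma\subset H$. If $\lim\|x_n-z\|$ exists for each $z\in\Gamma$ and all weak sequential cluster points of $\{x_n\}$ lie in $\Gamma$, then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

**Lemma 2.3** *Let $f,h:H\to\mathbb R$ be continuous and convex, with $h$ being $c$-Lipschitz. Then $\|\operatorname{prox}_{f+h}x-\operatorname{prox}_fy\|\le\|x-y\|+c$.*

*Proof.* By the sum rule, $\operatorname{prox}_{f+h}x=\operatorname{prox}_f(x-\xi)$ for some subgradient $\xi$ of $h$, and $\|\xi\|\le c$. ∎

**Lemma 2.4** *Let $\lambda>0$, and let finitely many pairs $(z_i,G_i)\in H\times H$ satisfy*

$$\langle G_i,z_i\rangle>0,\qquad\langle G_j,z_i\rangle<\sqrt{\langle G_i,z_i\rangle\langle G_j,z_j\rangle}\quad(i\ne j).$$

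*Then there are a polyhedral cone $Q\subset H\times\mathbb R$ and a multiple $A$ of the embedding $x\mapsto(x,0)$ such that $\lambda A^*(I-P_Q)A(sz_i)=sG_i$ for all $i$ and all $s>0$.*

*Proof.* Projections onto cones are positively homogeneous. Rescaling $A$ and each pair, we may therefore assume $\lambda=s=1$ and $\langle G_i,z_i\rangle=1$. For small $t>0$, put

$$Ax=(x/t,0),\qquad k_i=\big(tG_i,\sqrt{1-t^2\|G_i\|^2}\big),\qquad Q=\{v:\langle k_j,v\rangle\le0\ \text{for all }j\}.$$

Then $A^*k_i=G_i$ and $\langle k_j,Az_i-k_i\rangle=\langle G_j,z_i\rangle-\langle k_j,k_i\rangle$. This vanishes for $j=i$. It is negative for $j\ne i$ and small $t$, because $\langle k_j,k_i\rangle\to1$. Hence $Az_i-k_i\in Q$, and $k_i$ is normal to $Q$ at that point. So $(I-P_Q)Az_i=k_i$. ∎

## 3 Main results

From now on $\Gamma\ne\emptyset$, $\beta_n\ge\beta>0$, $\theta_n\ge0$ and $T_n=A^*(I-J_{\beta_n}^{B_2})A$. The method of [1] is as follows.

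**Algorithm 3.1**

**Step 0:** Fix $x_0,x_1\in H_1$, $\kappa\in(0,2)$, $\delta\in(0,1)$, $\lambda_1>0$ and $S_n\ge0$ with $\sum S_n<\infty$.

**Step 1:** Compute
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=J_{\beta_n}^{B_1}(w_n-\lambda_nT_nw_n),\qquad r_n=w_n-y_n.$$

**Step 2:** Compute
$$d_n=r_n-\lambda_n(T_nw_n-T_ny_n),\qquad\alpha_n=\frac{\langle r_n,d_n\rangle}{\|d_n\|^2},\qquad x_{n+1}=w_n-\kappa\alpha_nd_n.$$

**Step 3:** Put
$$\lambda_{n+1}=\min\Big\{\frac{\delta\|r_n\|^2}{\langle T_nw_n-T_ny_n,r_n\rangle},\ \lambda_n+S_n\Big\},\tag{4}$$
where a quotient with zero denominator is read as $+\infty$. Increase $n$ and return to Step 1.

**Remark 3.1** In [1] the method stops when $r_n=0$, in which case $w_n\in\Gamma$. We set $\alpha_n=0$ whenever $d_n=0$ and continue. In our divergent examples $r_n$ and $d_n$ never vanish.

The next lemma is essentially contained in the proof of [1, Theorem 3.1].

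**Lemma 3.1** *There is $N_0$ such that, for all $n\ge N_0$ and $z\in\Gamma$,*

$$\langle x_{n+1}-w_n,w_n-z\rangle\le-\kappa^{-1}\|x_{n+1}-w_n\|^2.\tag{5}$$

*If $\{w_n\}$ is bounded and $x_{n+1}-w_n\to0$, then all weak cluster points of $\{w_n\}$ lie in $\Gamma$.*

*Proof.* The operator $T_n$ is monotone and $\|A\|^2$-Lipschitz, so $\lambda_n\ge\min\{\lambda_1,\delta/\|A\|^2\}$. Since $\lambda_n-\sum_{k<n}S_k$ is non-increasing, $\lambda_n$ has a positive limit. Fix $\mu\in(\delta,1)$. For large $n$ we have $\delta\lambda_n/\lambda_{n+1}\le\mu$, and therefore

$$\langle r_n,d_n\rangle\ge(1-\mu)\|r_n\|^2,\qquad\|d_n\|\le K\|r_n\|,$$

where $K=1+\|A\|^2\sup\lambda_n$. Moreover $d_n=b_n+\lambda_nT_ny_n$ with $b_n\in\beta_nB_1y_n$. Monotonicity of $B_1$ and Lemma 2.1 give

$$\langle d_n,y_n-z\rangle\ge\lambda_n\|(I-J_{\beta_n}^{B_2})Ay_n\|^2.\tag{6}$$

Thus $\langle d_n,w_n-z\rangle\ge\langle d_n,r_n\rangle=\alpha_n\|d_n\|^2$. Multiplying by $-\kappa\alpha_n\le0$ gives (5).

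For the second claim, note that $\|x_{n+1}-w_n\|\ge\kappa(1-\mu)\|r_n\|/K$. Hence $r_n\to0$ and $d_n\to0$. By (6), $(I-J_{\beta_n}^{B_2})Ay_n\to0$, and then $b_n\to0$. Now apply Lemma 2.1 to the inclusions $b_n/\beta_n\in B_1y_n$ and $\beta_n^{-1}(I-J_{\beta_n}^{B_2})Ay_n\in B_2(J_{\beta_n}^{B_2}Ay_n)$. ∎

We say that $\{\theta_n\}$ has *summable products* if $t_n=1+\theta_n+\theta_n\theta_{n+1}+\cdots$ is finite for every $n$. We assume this below. It holds whenever $\sup\theta_n<1$. Put

$$q_n=1-\frac1{t_{n+1}}\in[0,1),\qquad q_{jk}=q_{kj}=q_jq_{j+1}\cdots q_k\quad(j\le k).$$

If all $\theta_n\le\theta<1$, then $q_n\le\theta$, with equality for the constant sequence. Since $t_n=1+\theta_nt_{n+1}$, we have $t_{j+1}q_{jk}=\theta_{j+1}\cdots\theta_{k+1}t_{k+2}$. This is a tail of the series $t_{j+1}$, so $q_{jk}\to0$ as $k\to\infty$.

We use the variables

$$m_n=(t_n-1)(x_n-x_{n-1}),\qquad u_n=x_n+m_n,\qquad g_n=t_{n+1}(x_{n+1}-w_n).$$

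The point $u_n$ is where inertia alone would eventually carry the iterates. From $m_n=t_{n+1}(w_n-x_n)$ we obtain

$$\begin{aligned}u_{n+1}&=u_n+g_n,&m_{n+1}&=q_n(m_n+g_n),\\w_n&=u_n-q_nm_n,\qquad&x_{n+1}&=q_nx_n+(1-q_n)u_{n+1}.\end{aligned}\tag{7}$$

In particular, for $n\ge N$,

$$q_nm_n=q_{Nn}m_N+\sum_{j=N}^{n-1}q_{jn}g_j.\tag{8}$$

**Lemma 3.2** *For $n\ge N_0$ and $z\in\Gamma$,*

$$\|u_{n+1}-z\|^2-\|u_n-z\|^2\le2q_n\langle g_n,m_n\rangle+\big(q_n-\nu(1-q_n)\big)\|g_n\|^2.\tag{9}$$

*The sequence $\{x_n\}$ converges weakly to a point of $\Gamma$ under either of the following conditions:*

(a) *$m_n\to0$, $g_n\to0$, and $\lim\|u_n-z\|$ exists for each $z\in\Gamma$;*

(b) *$\sup q_n<1$ and $\sum\|g_n\|^2<\infty$.*

*Proof.* By (7), the left side of (9) equals $2\langle g_n,w_n-z\rangle+2q_n\langle g_n,m_n\rangle+\|g_n\|^2$. By (5), the first term is at most $-(1+\nu)(1-q_n)\|g_n\|^2$. This proves (9).

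Under (a), the differences $x_n-u_n$, $w_n-u_n$ and $x_{n+1}-w_n$ tend to zero, so Lemmas 3.1 and 2.2 apply. Under (b), the recursion for $m_n$ gives $\sum\|m_n\|^2<\infty$. The right side of (9) is then absolutely summable, and (a) holds. ∎

**Theorem 3.1** *Suppose that $q_n\le\theta_*$ for all large $n$. This holds in particular for every sequence $\{\theta_n\}\subset[0,\theta_*]$. Then the iterates of Algorithm 3.1 converge weakly to a point of $\Gamma$.*

*Proof.* Write $q=\theta_*$ and $p_n=m_n+g_n=u_{n+1}-x_n$. Fix $z\in\Gamma$ and consider only large $n$.

***Part 1.*** *The quantity $\varphi_n=\|u_n-z\|^2+\|m_n\|^2$ satisfies*

$$\varphi_{n+1}\le\varphi_n-\frac q{1-q}\|qp_n-m_n\|^2.\tag{10}$$

By (3), $q_n-\nu(1-q_n)\le q-\nu(1-q)=-2q^2/(1-q)$. Also $2q_n\langle g_n,m_n\rangle\le(1-q)\|m_n\|^2+\frac{q^2}{1-q}\|g_n\|^2$. So the right side of (9) is at most

$$(1-q)\|m_n\|^2-\frac{q^2}{1-q}\|g_n\|^2.$$

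To obtain (10), add the relation

$$\|m_{n+1}\|^2\le q^2\|p_n\|^2=q\|m_n\|^2+\frac{q^2}{1-q}\|g_n\|^2-\frac q{1-q}\|qp_n-m_n\|^2.$$

***Part 2.*** *We have $p_n\to0$.*

By (10), the sequences $\{x_n\}$ and $\{p_n\}$ are bounded, and $p_n-a_np_{n-1}\to0$ with $a_n=q_{n-1}/q\in[0,1]$. Hence $p_n-a_n\cdots a_{n-j+1}p_{n-j}\to0$ for each fixed $j$.

Suppose that $\|p_n\|\ge\varepsilon>0$ for infinitely many $n$, and fix $l$. The products of the $a_n$ lie in $[0,1]$, so for large such $n$ we get $\langle p_n,p_{n-j}\rangle\ge\varepsilon^2/2$ for $0\le j<l$. Since $x_{k+1}-x_k=(1-q_k)p_k$, it follows that

$$\langle p_n,x_{n+1}-x_{n+1-l}\rangle\ge l(1-q)\varepsilon^2/2.$$

For large $l$ this contradicts boundedness.

Consequently $m_n\to0$ and $g_n\to0$. As $\varphi_n$ converges, Lemma 3.2(a) finishes the proof. ∎

We now consider an individual inertial sequence. For a finite interval $E$ of positive integers, put

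$$\Lambda(E)=\max_{\gamma\ne0}\frac{\sum_{j,k\in E}q_{jk}\gamma_j\gamma_k}{\sum_{j\in E}(1-q_j)\gamma_j^2},\tag{11}$$

and define

$$\Lambda=\lim_{N\to\infty}\ \sup_{E\subset[N,\infty)}\Lambda(E)\in[0,\infty],\qquad\kappa_*=\frac2{1+\Lambda}.$$

**Theorem 3.2** *Let $\{\theta_n\}$ be nonnegative with summable products, and let $\kappa\in(0,2)$.*

(a) *If $\kappa<\kappa_*$, the iterates of Algorithm 3.1 converge weakly to a point of $\Gamma$.*

(b) *If $\kappa>\kappa_*$, there are a continuous convex function $f:\ell^2\to\mathbb R$ having a minimizer, numbers $\beta_n\ge1$ and a start $x_0=x_1$ with the following property. For $B_1=\partial f$, $B_2=0$, $A=I$ and any $\delta,\lambda_1,\{S_n\}$, the iterates are unbounded.*

*Proof.* ***Part 1.*** *Proof of (a).*

Here $\Lambda<\nu$. Choose $\Lambda'<\nu$ and $N\ge N_0$ such that $\Lambda(E)\le\Lambda'$ for all $E\subset[N,\infty)$. One-point intervals show that $q:=\sup q_n<1$. Put $G^2=\sum_{n=N}^M\|g_n\|^2$. We sum (9), insert (8), and apply (11) to each coordinate of the $g_n$. With all indices in $[N,M]$, this gives

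$$\begin{aligned}-\|u_N-z\|^2&\le2\sum_nq_{Nn}\langle g_n,m_N\rangle+\sum_{j,k}q_{jk}\langle g_j,g_k\rangle-\nu\sum_n(1-q_n)\|g_n\|^2\\&\le\frac{2\|m_N\|}{\sqrt{1-q^2}}\,G-(\nu-\Lambda')(1-q)G^2.\end{aligned}$$

So $G$ is bounded independently of $M$, and Lemma 3.2(b) applies.

For the rest of the proof $\Lambda>\nu$. With the data in (b) we have $T_n=0$, and the algorithm becomes

$$y_n=\operatorname{prox}_{\beta_nf}w_n,\qquad x_{n+1}=w_n+\kappa(y_n-w_n).$$

By (7), the second relation is equivalent to

$$y_n=w_n+(1-q_n)g_n/\kappa=q_nx_n+(1-q_n)(u_n+g_n/\kappa).\tag{12}$$

***Part 2.*** *There are $l\ge1$, indices $n_i\to\infty$ with $q_{n_i+j}\to\bar q_j$ for $1\le j\le l$, and weights $\gamma_j>0$ of sum $1$, such that the numbers*

$$\eta_j=\sum_{k<j}(1-\bar q_{kj})\gamma_k+(1-\bar q_j)\gamma_j/\kappa$$

*satisfy*

$$0\le\eta_1<\dots<\eta_l<1,\qquad\sum_j\gamma_j\eta_j<\tfrac12.\tag{13}$$

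Here $\bar q_{kj}$ is formed from the $\bar q_j$ in the same way as $q_{kj}$. If $\limsup q_n=1$, take $l=1$ and $\bar q_1=\gamma_1=1$. So assume $q=\sup q_n<1$, and fix $\Lambda'\in(\nu,\Lambda)$.

Arbitrarily far out there are finitely supported nonnegative vectors $\gamma$ whose quotient in (11) exceeds $\Lambda'$. Of the $l$ partitions of the integers into intervals of length $l$, at most $|j-k|$ separate $j$ from $k$. For one of these partitions, deleting the separated pairs lowers the numerator by at most

$$\frac1l\sum_{j,k}|j-k|q^{|j-k|}\gamma_j\gamma_k\le\frac Kl\sum_j(1-q_j)\gamma_j^2,$$

where $K$ depends only on $q$. Fix $l$ with $\Lambda'-K/l>\nu$. Then there are intervals $E$ of length $l$, arbitrarily far out, with $\Lambda(E)\ge\Lambda'-K/l$.

Along a subsequence of these intervals the $q_n$ converge to a pattern $(\bar q_j)$ whose maximal quotient is some $\Lambda_0>\nu$. A zero $\bar q_j$ splits the matrix $(\bar q_{jk})$ into diagonal blocks. After shortening the pattern, we may thus assume that all $\bar q_j>0$. Perron's theorem gives positive weights of sum $1$ with

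$$\sum_k\bar q_{jk}\gamma_k=\Lambda_0(1-\bar q_j)\gamma_j.$$

Let $\eta_j(c)$ denote $\eta_j$ with $1/\kappa$ replaced by $c$. The numbers $\eta_j(0)$ increase strictly with $j$ and lie in $[0,1)$. For $c_0=(1+\Lambda_0)/2$, the eigenvalue equation gives

$$2\eta_j(c_0)=1+\sum_{k<j}(1-\bar q_{jk})\gamma_k-\sum_{k>j}(1-\bar q_{jk})\gamma_k.$$

So the $\eta_j(c_0)$ also increase strictly and lie in $[0,1)$. By symmetry, $\sum\gamma_j\eta_j(c_0)=1/2$. Each $\eta_j(c)$ is affine and strictly increasing in $c$, and $0<1/\kappa=(1+\nu)/2<c_0$. This proves (13).

***Part 3.*** *A block of $l$ steps that enlarges the norm.*

By (13), we can choose numbers $\sigma_j$ with

$$\eta_1<\sigma_1<\eta_2<\dots<\eta_l<\sigma_l<1,\qquad\sigma:=\sum_j\gamma_j\sigma_j<\tfrac12.$$

For orthogonal vectors $a,b$ of equal nonzero norm and $\varepsilon>0$, put $b_j=b-\varepsilon\sigma_ja$ and

$$\begin{aligned}Y_j&=a+\varepsilon\sum_{k<j}(1-\bar q_{kj})\gamma_kb_k+\varepsilon(1-\bar q_j)\gamma_jb_j/\kappa,\\a^+&=a+\varepsilon\sum_k\gamma_kb_k=(1-\varepsilon^2\sigma)a+\varepsilon b.\end{aligned}$$

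Then $\langle b_k,Y_j\rangle=\varepsilon\|a\|^2(\eta_j-\sigma_k+O(\varepsilon^2))$ and $\langle b_k,a^+\rangle=\varepsilon\|a\|^2(1-\sigma_k+O(\varepsilon^2))$. We fix $\varepsilon$, independently of $a$ and $b$, such that $\varepsilon^2(1+1/\kappa)<1$ and

$$\langle b_j,Y_j\rangle<0,\qquad\langle b_k,Y_j\rangle>0\ \ (k<j),\qquad\langle b_k,a^+\rangle>0\ \ (1\le k\le l).\tag{14}$$

Since $\sigma<1/2$, we have $\|a^+\|=\rho\|a\|$ with a fixed $\rho>1$.

***Part 4.*** *Realizing the block by proximal steps.*

Fix $x_0=x_1\in\ell^2$ of norm $2$. A *stage of height $h>0$* consists of a function $f\ge0$ that is a maximum of finitely many continuous linear functionals, and of numbers $\beta_1,\dots,\beta_{N-1}\ge1$, such that the resulting $x_N$ and $u_N$ have norm greater than $h$ and lie in $Z=\operatorname{int}\{f=0\}$. The choice $f=0$, $N=1$ is a stage of height $1$.

We claim that every stage extends to one of height $\rho h$, by appending parameters $\beta_n$ and adding to $f$ a convex function with arbitrarily small Lipschitz constant.

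Take $a=u_N$. Choose $b$ of the same norm, orthogonal to $a$ and annihilated by the functionals defining $f$. Define a reference orbit for $n\ge N$ by (7) and (12), with

$$g_{n_i+j}=\varepsilon\gamma_jb_j\quad(1\le j\le l),\qquad g_n=0\quad\text{otherwise}.$$

By (8), $y_{n_i+j}\to Y_j$ as $i\to\infty$. Fix $i$ so large that $n_i\ge N$ and (14) holds with $y_{n_i+j}$ in place of $Y_j$. After the block, $u_n=a^+$ and $x_n\to a^+$. Fix $N'>n_i+l$ such that $\|x_{N'}\|>\rho h$ and $\langle b_k,x_{N'}\rangle>0$ for all $k$.

The convex set $Z$ contains $sa+tb$ for all $s>0$ and $t\in\mathbb R$. By the choice of $\varepsilon$, it therefore contains $u_n$ and $u_n+g_n/\kappa$ for $n\ge N$. By (7) and (12), it also contains $x_n$ and $y_n$.

Now put

$$F(x)=\max\{0,-c_1\langle b_1,x\rangle,\dots,-c_l\langle b_l,x\rangle\}.$$

At $y_{n_i+j}$ the term with $b_j$ is positive, and those with $b_k$, $k<j$, are negative. Choosing $c_1,c_2,\ldots>0$ successively small enough, we make the term with $b_j$ maximal there, for every $j$. Hence $-c_jb_j\in\partial F(y_{n_i+j})$. By (12), the reference orbit satisfies $y_n=\operatorname{prox}_{\tau_nF}w_n$ for suitable $\tau_n\ge0$, with $\tau_n=0$ outside the block.

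Run the algorithm with $f+cF$, keeping the old $\beta_n$ for $n<N$ and using $\beta_n=1+\tau_n/c$ for $N\le n<N'$. Mark its iterates by a superscript $c$ and let $c\downarrow0$. By Lemma 2.3, the iterates up to $x_N^c$ tend to the old ones. Suppose that $N\le n<N'$ and $w_n^c\to w_n$. Then

$$\operatorname{prox}_{(c+\tau_n)F}w_n^c\to y_n\in Z.$$

For small $c$ this point minimizes $f$. Since $\beta_n(f+cF)=\beta_nf+(c+\tau_n)F$, it then equals $y_n^c$. By induction, $x_{N'}^c\to x_{N'}$ and $u_{N'}^c\to a^+$. Both limits have norm greater than $\rho h$ and lie in the interior of $\{f=F=0\}$. So every small $c$ gives a stage of height $\rho h$.

***Part 5.*** *Passing to the limit.*

We construct stages $(f_k,N_k)$ of height $\rho^k$ for $k\ge0$. By Lemma 2.3 there is $\epsilon_k>0$ such that adding any $\epsilon_k$-Lipschitz convex function to $f_k$ preserves $\|x_{N_k}\|>\rho^k$. We choose $f_{k+1}-f_k$ with Lipschitz constant at most $2^{-k-1}\min_{j\le k}\epsilon_j$. Then $f=\lim f_k$ is convex, Lipschitz and minimized at $0$. Its iterates satisfy $\|x_{N_k}\|>\rho^k$ for all $k$.

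It remains to exclude $r_n=0$. Add one coordinate $s$ with initial values $s_0=s_1=1$, and use the function $f(x)+\epsilon s^2/2$. The coordinates evolve independently. The new coordinate of $w_n$ is a rational function of $\epsilon$ that equals $1$ at $\epsilon=0$. So for all but countably many $\epsilon>0$ it never vanishes, and then $d_n=r_n\ne0$ for every $n$. ∎

## 4 Numerical examples

The values in this section come from the formulas above.

**Example 4.1** Let $\theta_n\equiv\theta<1$. The row sums of $(q_{jk})$ are at most $\theta(1+\theta)/(1-\theta)$, and constant vectors on long intervals attain this bound in the limit. Hence

$$\Lambda=\frac{\theta(1+\theta)}{(1-\theta)^2},$$

and $\kappa>\kappa_*$ is equivalent to $\theta>\theta_*$. The two bounds compare as follows.

| $\kappa$ | 0.2 | 0.5 | 1 | 1.2 | 1.99 |
|---|---|---|---|---|---|
| bound (1) | 0.4737 | 0.4286 | 1/3 | 0.2500 | 0.00251 |
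| $\theta_*$ | 0.6535 | 0.5000 | 1/3 | 0.2749 | 0.00495 |

The experiments in [1] use $\theta_n=0.3$ with relaxation factors $1.2$ and $1.99$. These choices work on the reported instances, but no general convergence theorem can cover them.

**Example 4.2** Let $\kappa=1$, and let $\{\theta_n\}$ repeat the pattern $(\theta,\theta,0)$. Put $a=\theta+\theta^2$ and $b=\theta$. Then $\Lambda$ is the larger eigenvalue of the symmetric $2\times2$ matrix with diagonal entries $a,b$ and off-diagonal entry $ab/\sqrt{(1+a)(1+b)}$. It increases with $\theta$ and equals $1$ when $a^2+b^2=1$, that is, when $\theta+\theta^2+\theta^3=1$. The threshold is therefore $0.5436\ldots$, whereas (2) requires $\theta<\sqrt2-1=0.4142\ldots$.

## 5 Applications

### 5.1 Split feasibility problem

Given nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$, the $SFP$ asks for $x\in C$ with $Ax\in Q$. In Algorithm 3.1 we now have

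$$T_n=T=A^*(I-P_Q)A,\qquad y_n=P_C(w_n-\lambda_nTw_n).$$

This is Algorithm 5.1 of [1], and Theorem 3.1 applies to it. The parameters $\beta_n$ have disappeared, so sharpness needs a different construction.

**Theorem 5.1** *Let $\kappa\in(0,2)$ and $\theta_n\equiv\theta\in(\theta_*,1)$. Let $\delta$, $\lambda_1$ and $\{S_n\}$ be arbitrary as in Step 0. There are a subspace $C\subset\mathbb R^6$, a polyhedral cone $Q\subset\mathbb R^7$, a multiple $A:\mathbb R^6\to\mathbb R^7$ of an isometry, and points $x_0,x_1$ such that $0\in\Gamma$, $\lambda_n\equiv\lambda_1$, and both $\|x_n\|$ and $\|y_n\|$ are fixed positive multiples of $R^n$ for some $R>1$.*

*Proof.* ***Part 1.*** *An expanding spiral.*

Since $\theta>\theta_*$, there is $l\ge3$ such that $\zeta=\exp(2\pi i/l)$ satisfies $\theta(1+\theta)>\nu|\zeta-\theta|^2$. On the real Euclidean space $X=\mathbb C\times\mathbb R$, let $U$ multiply the first component by $\zeta$. For $R\ge1$ put

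$$\xi=(1,1),\qquad V=RU,\qquad w=(1+\theta)\xi-\theta V^{-1}\xi,\qquad e=V\xi-w.$$

Write $w=(\omega,h)$. Then $|\omega|\ge1$ and $h\ge1$. The first component of $e$ is $(R\zeta-1)(R\zeta-\theta)/(R\zeta)$, which is nonzero.

Let $\chi(R)=-\langle w,e\rangle/\|e\|^2$. At $R=1$ we have

$$\|w+e\|^2=\|\xi\|^2,\qquad\|w\|^2=\|\xi\|^2+\theta(1+\theta)|\zeta-1|^2,\qquad\|e\|=|\zeta-1||\zeta-\theta|.$$

It follows that

$$\chi(1)=\frac12\Big(1+\frac{\theta(1+\theta)}{|\zeta-\theta|^2}\Big)>\frac{1+\nu}2=\frac1\kappa.$$

Also $\chi(R)\to0$ as $R\to\infty$. Let $R_0>1$ be the first solution of $\chi(R)=1/\kappa$. For $R\in(1,R_0)$ the number $\eta=\chi(R)-1/\kappa$ is positive, and $\eta\to0$ as $R\uparrow R_0$.

***Part 2.*** *The data of one iteration.*

Let $H_1=X\times X$ and $C=\{(x,x):x\in X\}$. Let $U$ and $V$ act on both factors, so that they preserve $C$ and $C^\perp$. Define

$$\bar w=(w,0),\qquad\bar y=-\eta(e,e)\in C,\qquad\bar r=\bar w-\bar y,\qquad\bar d=-c\,(e,0),$$

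where $c=\kappa(1-\delta)\|\bar r\|^2/\|e\|^2$. Then $\langle\bar r,\bar d\rangle=c\|e\|^2(\chi(R)-\eta)=c\|e\|^2/\kappa$. Hence

$$\langle\bar r-\bar d,\bar r\rangle=\delta\|\bar r\|^2,\qquad-\kappa\frac{\langle\bar r,\bar d\rangle}{\|\bar d\|^2}\bar d=(e,0).\tag{15}$$

The vector $v=(\omega,-|\omega|^2/h)\in X$ satisfies

$$\langle v,U^jw\rangle=|\omega|^2\big(\cos(2\pi j/l)-1\big).$$

This is zero for $j=0$ and negative for $0<j<l$. For $M>0$ put

$$\bar n=(ce+Mv,\,-ce-Mv)\in C^\perp,\qquad G=\bar r+\bar n,\qquad G'=\bar d+\bar n.$$

The first factor of $G'$ is $Mv$, and $G=G'+\bar r-\bar d$.

***Part 3.*** *For suitable $R$ and $M$, Lemma 2.4 applies to the $2l$ pairs $(U^j\bar w,U^jG)$ and $(U^j\bar y,U^jG')$, $0\le j<l$.*

As $R\uparrow R_0$, the vectors $e,\bar r,\bar d$ converge, and the limit of $\bar r$ is nonzero. We have

$$\begin{aligned}P&:=\langle G,\bar w\rangle=\langle\bar r-\bar d,\bar w\rangle=\delta\|\bar r\|^2+O(\eta),\\P'&:=\langle G',\bar y\rangle=c\eta\|e\|^2=\kappa(1-\delta)\eta\|\bar r\|^2,\\\langle G,U^j\bar y\rangle&=\langle\bar r,U^j\bar y\rangle=O(\eta).\end{aligned}$$

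None of these quantities depends on $M$, and $\sqrt{PP'}$ has exact order $\sqrt\eta$. So we can fix $R\in(1,R_0)$ such that $P,P'>0$ and $\langle G,U^j\bar y\rangle<\sqrt{PP'}$ for all $j$. Next,

$$\begin{aligned}\langle G',U^j\bar y\rangle&=c\eta\langle e,U^je\rangle<P'&&(0<j<l),\\\langle G',U^j\bar w\rangle&=M\langle v,U^jw\rangle\le0&&(0\le j<l).\end{aligned}$$

Finally, for $M$ large,

$$\langle G,U^j\bar w\rangle=\langle\bar r-\bar d,U^j\bar w\rangle+M\langle v,U^jw\rangle<0\qquad(0<j<l).$$

Since $U$ is an isometry and $U^l=I$, this covers all pairs. Lemma 2.4 gives $A$ and $Q$ such that, for all $n$,

$$\lambda_1T(V^n\bar w)=V^nG,\qquad\lambda_1T(V^n\bar y)=V^nG'.\tag{16}$$

Both $C$ and $Q$ contain the origin, so $0\in\Gamma$.

***Part 4.*** *The algorithm follows the spiral.*

Start from $x_0=(\xi,0)$ and $x_1=Vx_0$. Suppose that $x_k=V^kx_0$ for $k\le n$ and that $\lambda_n=\lambda_1$. Then $w_n=V^n\bar w$, and (16) gives

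$$y_n=P_C\big(V^n(\bar y-\bar n)\big)=V^n\bar y,\qquad r_n=V^n\bar r,\qquad d_n=V^n(\bar r-G+G')=V^n\bar d.$$

By (15), $x_{n+1}=V^n(w+e,0)=V^{n+1}x_0$. Again by (15), the quotient in (4) equals $\lambda_1$, so $\lambda_{n+1}=\lambda_1$. Induction completes the proof. ∎

The example uses the fact that (4) ignores the component of $Tw_n-Ty_n$ orthogonal to $r_n$. The rule of [5] does see this component:

$$\lambda_{n+1}=\min\Big\{\frac{\delta\|r_n\|}{\|Tw_n-Ty_n\|},\ \lambda_n+S_n\Big\}.\tag{17}$$

**Theorem 5.2** *Consider a consistent $SFP$ and Algorithm 3.1 with $\kappa=1$ and with (17) in place of (4). If $0\le\theta_n\le\theta<1-11\delta$, then $\{x_n\}$ converges weakly to a solution.*

*Proof.* As before, $\lambda_n\to\lambda>0$. The Cauchy–Schwarz inequality gives $\lambda_{n+1}\langle Tw_n-Ty_n,r_n\rangle\le\delta\|r_n\|^2$, so Lemmas 3.1 and 3.2 remain valid.

Fix $\mu>\delta$ with $\theta+11\mu<1$. For large $n$, (17) gives $\|(\lambda/\lambda_n)d_n-r_n\|\le\mu\|r_n\|$. The vector $\alpha_nd_n$ is the projection of $r_n$ onto $\mathbb Rd_n$. Hence $\varepsilon_n:=x_{n+1}-y_n=r_n-\alpha_nd_n$ satisfies $\|\varepsilon_n\|\le\mu\|r_n\|$. With $D_n=y_n-y_{n-1}$, we have

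$$r_n=-D_n+\theta_nD_{n-1}+(1+\theta_n)\varepsilon_{n-1}-\theta_n\varepsilon_{n-2}.\tag{18}$$

The convex function $\psi(x)=\frac12\operatorname{dist}^2(Ax,Q)$ has gradient $T$, and $d_n/\lambda_n-Ty_n$ is normal to $C$ at $y_n$. Therefore

$$\lambda\big(\psi(y_n)-\psi(y_{n-1})\big)\le\frac\lambda{\lambda_n}\langle d_n,D_n\rangle\le\langle r_n,D_n\rangle+\mu\|r_n\|\|D_n\|.\tag{19}$$

Fix a large $N$. Let $\mathcal D$ and $\mathcal R$ be the $\ell^2$ norms of $\{D_n\}$ and $\{r_n\}$ over $N\le n\le M$. From (18), and from the sum of (19) with (18) inserted, we obtain

$$\mathcal R\le2\mathcal D+3\mu\mathcal R+K,\qquad(1-\theta)\mathcal D^2\le4\mu\mathcal D\mathcal R+K(1+\mathcal D),$$

with $K$ independent of $M$. Since $8\mu/(1-3\mu)\le11\mu<1-\theta$, both $\mathcal D$ and $\mathcal R$ stay bounded as $M\to\infty$. Finally $\|g_n\|\le\|r_n\|/(1-\theta)$, so Lemma 3.2(b) applies. ∎

**Remark 5.1** For $\kappa=1$, the admissible inertia for the $SFP$ thus tends to $1$ as $\delta\to0$ under (17). Under (4) it is exactly $1/3$ for every $\delta$.

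### 5.2 Split minimization problem

Given continuous convex functions $f_i:H_i\to\mathbb R$, the $SMP$ asks for a minimizer $x$ of $f_1$ such that $Ax$ minimizes $f_2$. Taking $B_i=\partial f_i$ gives Algorithm 5.2 of [1].

**Theorem 5.3** *Fix $\theta\in[0,1)$ and the parameters $\kappa,\delta,\lambda_1,\{S_n\}$. Algorithm 3.1 with $\theta_n\equiv\theta$ converges weakly for all consistent split minimization problems in Hilbert spaces, all starting points and all sequences $\beta_n\ge1$ if and only if $\theta\le\theta_*$.*

*Proof.* Sufficiency is Theorem 3.1. Necessity follows from Example 4.1 and Theorem 3.2(b), with $f_2=0$. ∎

The case $\kappa=1$, $f_2=0$ is the inertial proximal algorithm $x_{n+1}=\operatorname{prox}_{\beta_nf_1}(x_n+\theta(x_n-x_{n-1}))$. So the constant $1/3$ of [6] is optimal even for convex minimization in Hilbert space, when the $\beta_n$ are only required to be bounded away from zero.

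## 6 Conclusions

In all three convergence theorems of [1], the bound (1) can be replaced by $0\le\theta_n\le\theta_*$, with no monotonicity assumption. None of them admits a larger bound. For the $SFP$ with $\kappa=1$ and small $\delta$, the limitation comes from the inner-product step size.

For an individual inertial sequence with summable products, the critical relaxation factor is $2/(1+\Lambda)$ when the resolvent parameters may vary freely above a positive bound. We have not settled the case $\kappa=\kappa_*$ for general sequences, nor the threshold for non-constant inertia with constant $\beta_n$.
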